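# How Many Layers Does Coloring Need? Flood Filling with Optimal AND/OR Depth and Nearly Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The coloring method, or flood filling, finds the regions of a binary image. Run one pixel at a time, it can take order $N^2$ steps on an $N\times N$ image. General connectivity algorithms reduce this to order $\log N$ layers of gates with unbounded fan-in. We determine the optimal number of layers for polynomial-size networks of AND, OR and NOT gates. For every $\varepsilon>0$, all regions of an arbitrary binary image can be labelled by such a network with $O(N^{2+\varepsilon})$ wires and $O(\log N/\log\log N)$ layers, and no polynomial-size network of these gates has a smaller order of depth. With fan-in two, the same size and depth $O(\log N\log\log N)$ suffice. The construction keeps a hierarchy of regions and redraws their borders at all scales at once. The networks are designed rather than learned, they are not convolutional, and their constants are large.

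## 1 Introduction

Telling the inside of a curve from its outside is a classical visual routine (Ullman, 1984). Villalobos et al. (2021) analyzed two neural implementations of it. The ray-intersection method takes the parity of a number of crossings. It is fast, but it relies on the promise that the image shows a single Jordan curve. The coloring method spreads a label from the border until the label is blocked. It needs no promise, and it is the method that their recurrent networks learned, but it advances only one pixel per step. They closed by asking for mechanisms that reduce the number of steps. As a candidate they pointed to the growth-cone model (Jeurissen et al., 2016), in which different scales exchange information.

In complexity theory, coloring an arbitrary image is known as undirected grid graph reachability. It can be solved in logarithmic space (Blum & Kozen, 1978). It is hard for $\mathsf{NC}^1$, and whether it is hard for logarithmic space is open (Allender et al., 2009). To our knowledge, the best published depth bounds at polynomial size are those that hold for every graph: $O(\log N)$ with unbounded fan-in (see Shiloach & Vishkin, 1982) and $O(\log^2N)$ with fan-in two.

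This paper answers three questions.

1. *Can coloring be done by a local rule that works at all scales at once?* Yes. A rule that rewrites a tree of regions, reading only a node and its boundedly many children, finds all components in $O(\log N)$ rounds (Section 3).
2. *Can a network run these rounds faster than one per layer?* Yes. AND/OR/NOT networks of size $O(N^{2+\varepsilon})$ run all of them in depth $O(\log N/\log\log N)$ (Section 4).
3. *Is a smaller depth possible?* Not for polynomial-size networks of these gates, beyond a constant factor (Section 5). This follows from the known lower bound for parity.

Thus, for these gates, coloring an arbitrary image takes the same order of depth as taking the parity along one ray.

The closest earlier work is that of Holm and Tětek (2023) and Chang and Zheng (2024). They find the components of a drawn planar graph in a constant number of rounds of massively parallel computation, by dividing it into regions and compressing each region to the size of its boundary. We use the same compression. Their machines hold a fixed power of the input and may run any polynomial-time algorithm, so those results do not give small circuit depth. Here each local step has a bounded description, and new divisions are computed while the old ones are being used.

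Several other ideas are borrowed. Lemma 4 is a variant of divisions with few holes (Frederickson, 1987; Klein et al., 2013) and rests on the separator theorem of Miller (1986). Encoding many parallel strands by a few integers is standard in computational topology (Agol et al., 2006). Working on all levels of a tree at once goes back to parallel sorting (Ajtai et al., 1983; Cole, 1988). The recursion in Appendix C resembles the simulation of Hennie and Stearns (1966).

## 2 Coloring Without the Single-Curve Promise

A *network* is a Boolean circuit of AND, OR and NOT gates, one for each $N$. Its *size* is its number of wires and its *depth* is its number of layers.

The input has one bit for each edge of the $N\times N$ grid graph and so describes a subgraph. A *labelling* gives each vertex a string of $O(\log N)$ bits, so that two vertices get the same string exactly when they are connected.

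This covers images. Regions of side-adjacent pixels of equal color are components of a grid graph. The coloring routine with a $3\times3$ kernel also spreads diagonally. For it, take as vertices the centres, corners and side midpoints of the pixels, and keep the grid edges that lie in the closed square of some white pixel. After adding a white frame, the coloring reaches exactly the white pixels that have the label of the frame.

**Theorem 1.** *For every $\varepsilon>0$ there are networks of size $O(N^{2+\varepsilon})$ that label every subgraph of the $N\times N$ grid and have*

*(a) unbounded fan-in and depth $O(\log N/\log\log N)$, or*

*(b) fan-in two and depth $O(\log N\log\log N)$.*

*The constants depend on $\varepsilon$. Conversely,*

*(c) polynomial-size AND/OR/NOT networks that decide whether the coloring reaches a given pixel have depth $\Omega(\log N/\log\log N)$.*

Composing with a reduction gives evidence on the question of Allender et al. (2009).

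**Corollary 2.** *If undirected grid graph reachability is hard for logarithmic space under $\mathsf{AC}^0$ reductions, then every logarithmic-space language has polynomial-size circuits of depth $O(\log n/\log\log n)$ with unbounded fan-in, and of depth $O(\log n\log\log n)$ with fan-in two.*

## 3 Can a Local Rule Color at All Scales at Once?

We keep a tree of nested regions and record only how edges run between their borders. In each round, every region regroups its contents into regions with short borders. At the same time, its own border is dissolved by its parent. Only the smallest regions examine individual edges.

### 3.1 Tangles

A *panel* is an oriented sphere with one, two or three open discs removed. Its boundary circles are numbered. Each circle carries a finite, possibly empty, set of *points*, numbered $1,2,\dots$ in the direction of the boundary.

A *tangle* consists of an outer panel, some inner panels, and a perfect matching of all their points. We require that it can be *drawn*: the inner panels are placed disjointly in the interior of the outer one, and matched points are joined by disjoint arcs in the remaining space. We retain only the numbers of points and the matching, not the drawing.

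Suppose an inner panel of $\mathcal U$ has the same numbers of points, circle by circle, as the outer panel of $\mathcal S$. We can then *substitute* $\mathcal S$ into it, joining arcs and discarding closed loops. The result is a tangle, because the two panels are homeomorphic in a way that respects orientations and numberings.

A *cap* is an arc joining points $i$ and $i+1$ of one circle. A *band* is a set of arcs joining an interval of points to a disjoint interval, in the order in which a ribbon would join them. A band is described by a bounded number of integers, however wide it is.

The next two lemmas are proved in Appendix A.

**Lemma 3.** *In any drawing of a cap-free tangle with $c$ circles in total, the arcs are covered by at most $6c$ disjoint ribbons, each carrying one band.*

**Lemma 4.** *There is an absolute constant $K$ with the following property. Let $B,\lambda,b$ be positive integers with $K\sqrt B\le\lambda\le B$. Let $\mathcal T$ be a cap-free tangle with $d$ outer points. Suppose that each inner panel has at most $b$ points and a weight in $[1/B,1/4]$, and that the total weight is $W$. Put $\Lambda=W+d/(\lambda b)$. Then $\mathcal T=\mathcal U(\mathcal S_1,\dots,\mathcal S_g)$, where*

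*(i) $1\le g\le 1+40\Lambda$;*

*(ii) each $\mathcal S_i$ has at most $\lambda b$ outer points, and its inner panels have total weight at most $1$;*

*(iii) $\mathcal U$ and all $\mathcal S_i$ are cap-free;*

*(iv) each arc of $\mathcal T$ is made of at most $2^{O(1+\Lambda)}$ arcs of these tangles.*

We call $\mathcal U$ the *top* and the $\mathcal S_i$ the *groups*. Every inner panel of $\mathcal T$ belongs to exactly one group.

### 3.2 The Tree

Fix a large integer $\sigma$ and set

$$s=\sigma^2,\qquad B=560s,\qquad \lambda=\lceil K\sqrt B\,\rceil,\qquad a_k=\frac1{560\,k^2s^k}\quad(k\ge1).$$

We take $\sigma$ so large that $s\ge8$, $\lambda\le B$ and $100\lambda\le(s/2)^{2/3}$. For $i+j=k$ we have $(ij)^{-2}\le2k^{-2}(i^{-2}+j^{-2})$. Since $4\sum_i i^{-2}<7$, this gives

$$\sum_{i+j=k}a_ia_j\le \frac{a_k}{80}.\tag{1}$$

The tree is built from four kinds of objects. An object of *level* $\ell$ occupies a panel with at most $4\lambda^\ell$ points.

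- A *vertex* is a disc of level $0$. It stands for a vertex of a graph.
- A *brick* is a disc of level at least $1$ with $2r$ points. It holds the fixed tangle joining $i$ to $2r+1-i$, that is, $r$ parallel strands. This tangle has exactly one cap.
- A *node of level $1$* holds a tangle whose inner panels are at most $4\lambda$ vertices. No arc joins a vertex to itself.
- A *node of level $\ell\ge2$* holds a cap-free tangle whose inner panels are objects of level $\ell-2$, called its *items*. The items that are nodes are its *children*.

The root has no outer points. Substituting all the tangles into one another gives a graph on the vertices, which we say the tree *represents*.

To control the number of items, every object $y$ other than the root has a *profile* $p_0(y)=1,p_1(y),p_2(y),\dots$ of nonnegative integers, almost all zero. Vertices and bricks have $p_k=0$ for $k\ge1$. Define

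$$\pi(y)=\sum_{k\ge1}a_kp_k(y),\qquad \omega(y)=\sum_{k\ge0}a_{k+1}p_k(y).$$

We call $\omega(y)$ the *weight* of $y$. For a node $x$ of level at least $2$, put

$$q_k(x)=\sum_{y\text{ item of }x}p_{k-1}(y),\qquad W(x)=\sum_{y\text{ item of }x}\omega(y)=\sum_{k\ge1}a_kq_k(x).$$

For all other objects put $q_k=0$ and $W=0$.

**The initial tree.** Pad the grid with isolated vertices so that its side is $\sigma^h=O(N)$ with $h\geq1$. For $1\le j\le h$, each aligned square of side $\sigma^j$ is a node of level $2j$, whose items are its $s$ subsquares of side $\sigma^{j-1}$. Its points are the present edges that cross its border, of which there are at most $4\sigma^j\le4\lambda^{2j}$. Every arc joins two different circles, so there are no caps. We set $p_k=s^k$ for $k\le j$ and $p_k=0$ for $k>j$. Then $p_k=q_k$ for $k\ge1$, and $\pi=W\le1$.

### 3.3 One Round

A round replaces all nodes simultaneously by their *offspring*.

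**Split.** Every node $x$ of level $\ell\ge2$ applies Lemma 4 to its tangle, with $b=4\lambda^{\ell-2}$ and weights $\omega$. Each group $S$ will become an offspring $x'$ of level $\ell-1$, with profile

$$p_k(x')=\sum_{w\in S}p_{k-1}(w)\qquad(k\ge1).\tag{2}$$

The inner panels of the top of $x$ are the panels of these offspring. Bricks and nodes of level $1$ do not split and have no offspring. Their top is their whole tangle.

**Merge.** Suppose $\ell\ge3$. To form the tangle of $x'$, take the group $S$ and substitute into each item $w\in S$ the top of $w$. Then cover the former border of $w$ with new objects, as follows.

The level of $w$ is $j=\ell-2$. Divide its circles into at most $4\lambda+4$ intervals of at most $\lambda^{j-1}$ consecutive points. If $w$ is a brick, make sure that the two ends of its cap lie in different intervals. Surround each interval by a thin disc, and number the points of this disc so that the first half lie on one side of the interval. If $j\ge2$, the disc is a brick of level $j-1$. If $j=1$, one strand crosses the disc, and we declare it a vertex of degree two.

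The items of $x'$ are these discs together with the inner panels of the substituted tops. All of them have level $\ell-3$.

The new tangle is cap-free. A cap on an outer circle would be a cap of $S$. A cap on an inner panel of a top would be a cap of that top, and tops have none on their inner panels. On a new disc, the two middle points lie on opposite sides of the old border, so no arc joins them. Any other cap would be a cap of $S$ or of the top of $w$ with both ends in one interval. Such a cap does not exist: $S$ is cap-free, so is the top of a node of level at least $2$, the cap of a brick has been cut, and for $j=1$ the intervals are single points.

**Prune.** Suppose $\ell=2$. The group $S$ is then a graph on its vertices and outer points.

Each component without an outer point is deleted, and its vertices are *retired* under a name unique to that component. In every other component, keep a spanning tree. While at least two of its vertices remain, delete a vertex of degree one or suppress a vertex of degree two, if there is one. Outer points are never removed. In the end the component has no more vertices than outer points. If it had any vertices, all of them are *sent* to one chosen survivor.

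These operations preserve drawability, and the result is the tangle of $x'$.

**The root.** Let $\rho$ be the root, of level $\ell\ge2$.

- If $W(\rho)\le1$, it *descends*. Its whole tangle is taken as a single group, and its one offspring is the new root, of level $\ell-1$.
- If $W(\rho)>1$, it *ascends*. It splits as above, and its top becomes the tangle of a new root of level $\ell+1$, whose items are the offspring of $\rho$.

The process ends when the root has level $1$.

### 3.4 Why the Process Works

The main danger is that regrouping wastes a constant factor in every round, so that the number of items per node grows. The factor $k^{-2}$ in $a_k$, familiar from majorant series, prevents this through (1).

**Lemma 5.** *At all times, every item has weight in $[1/B,2/s]$ and every node has $W\le100\lambda$. Hence Lemma 4 applies in every round, and a node has at most $100\lambda B$ items and at most $G=4041\lambda$ offspring.*

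*Proof.* We show by induction on the round that every object $x$ other than the root satisfies $\pi(x)\le1$ and

$$q_k(x)\le50\lambda\,p_k(x)+40\sum_{i\ge1}a_i\,q_{k+i}(x)\qquad(k\ge1).\tag{3}$$

Both statements hold in the initial tree. They hold trivially for bricks and vertices, and (3) is trivial for nodes of level $1$.

First we note two consequences. Since $a_{k+1}\le a_k/s$, we have

$$1/B=a_1\le\omega(x)\le a_1+\pi(x)/s\le 2/s.\tag{4}$$

Multiplying (3) by $a_k$, summing over $k$ and using (1) gives $W(x)\le50\lambda\pi(x)+W(x)/2$. Therefore

$$W(x)\le100\lambda\,\pi(x).\tag{5}$$

Now let $x'$ come from a group $S$. By (2), $\pi(x')=\sum_{w\in S}\omega(w)\le1$. Suppose that $x'$ has level at least $2$, and let $e(w)$ be the number of its items that come from $w\in S$.

If $w$ is a node of level at least $2$, then $\Lambda\le W(w)+\lambda$ in its split. So $w$ contributes at most $1+40\lambda+40W(w)$ offspring and at most $4\lambda+4$ discs. Any other $w$ contributes at most $8\lambda+4$ items. In all cases,

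$$e(w)\le50\lambda+40W(w).\tag{6}$$

Every item of a node that splits belongs to exactly one of its groups. Hence (2) gives

$$q_1(x')=\sum_{w\in S}e(w),\qquad q_k(x')=\sum_{w\in S}q_{k-1}(w)\quad(k\ge2).$$

Summing (6) over $S$ proves (3) for $x'$ at $k=1$. For $k\ge2$, sum the instances of (3) at $k-1$ over $w\in S$.

It remains to treat the root, which starts with $W\le1$. If $\rho$ descends, the argument above applies to its offspring, and (5) gives

$$W(\rho_{\rm new})\le100\lambda\,W(\rho)\le100\lambda.\tag{7}$$

If $\rho$ ascends, it has $g\le1+40W(\rho)\le41W(\rho)$ offspring, because it has no outer points. Their values of $\pi$ add up to $W(\rho)$. By (4),

$$W(\rho_{\rm new})\le g/B+W(\rho)/s\le(2/s)\,W(\rho).\tag{8}$$

So $W\le100\lambda$ holds throughout. The bounds on items and offspring follow from $\omega\ge1/B$ and $\Lambda\le101\lambda$. ∎

**Lemma 6.** *The level of the root never exceeds $2h$, and the process ends within $T=12h$ rounds. If each input vertex is followed until it is retired, the resulting names form a labelling.*

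*Proof.* By (7), (8) and the choice of $\sigma$, after $u$ ascents and $d$ descents the root has

$$W\le(s/2)^{2d/3-u}.$$

An ascent needs $W>1$, and hence $u<2d/3$. So at all times $u\le d$ and $u\le2d/3+1$. The level of the root is $2h-d+u$, which is at most $2h$ and at most $2h+1-d/3$. While it is at least $2$, we have $d<6h$ and so $u+d<12h$.

Splitting and inserting bricks do not change the represented graph. Inserting a vertex subdivides an edge. Pruning preserves the connections among the outer points of a group, and a component that it deletes is a whole component of the represented graph. Thus, in each round, every component is either retired as a whole or continues as exactly one component, and different components stay different. When the root reaches level $1$, it has no outer points, so all remaining components are retired. ∎

## 4 Can the Rounds Be Run Faster Than One per Layer?

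A direct implementation spends at least one layer per round. We do better because the process never follows long pointers: the children of an offspring of $x$ are offspring of children of $x$. We isolate this property.

A *local process* with constant $D$ is a sequence of forests $F_0,F_1,\dots$. The children of a node occupy distinct *ports* in $[D]=\{1,\dots,D\}$. Each node carries up to $D$ *marks* and a *state*, which is a list of $(\log N)^{O(1)}$ integers of $(\log N)^{O(1)}$ bits each.

The nodes of $F_{t+1}$ are the offspring $xi$, with $i\in[D]$, of the nodes $x\in F_t$. A fixed rule reads the states of $x$ and of its children and determines:

- which offspring $xi$ exist, and their states;
- for each port of $xi$, which offspring of which child of $x$ occupies it, if any;
- which marks of $x$ and of its children are sent to which marks of offspring of $x$, and which are retired with an index in $[D]$.

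Every mark is handled exactly once per round. A retired mark is named by the retiring node and the index.

The rule is *piecewise affine* if it makes a constant number of tests, each a linear inequality or a congruence with constant modulus, whose outcomes fix all its discrete decisions and express the new states as affine functions of the old ones. Coefficients are rational numbers of $(\log N)^{O(1)}$ bits.

To put Section 3 in this form, take the vertices as marks and place a chain of $T$ *dummy* nodes above the root. Each dummy has one offspring. This is again a dummy, unless the child of the dummy is an ascending root, in which case it is the new root. A root of level $1$ has no offspring.

**Lemma 7.** *With suitable choices in the Split, Merge and Prune steps, this is a local process with a piecewise affine rule.*

**Proposition 8.** *Consider a local process with a piecewise affine rule. Suppose that the shape of $F_0$ is fixed, that every $F_t$ has at most $m=N^{O(1)}$ nodes, and that all marks are retired within $O(\log N)$ rounds. For every $\delta>0$, the final names of the marks of $F_0$ can be computed from its states by networks of size $O(mN^\delta)$. Their depth is $O(\log N/\log\log N)$ with unbounded fan-in, or $O(\log N\log\log N)$ with fan-in two.*

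These are proved in Appendices B and C.

*Proof of Theorem 1(a) and (b).* A node of level $\ell$ gives rise to at most $G^\ell$ nodes in any later generation. By Lemma 6, a dummy gives rise to at most $G^{2h}$. We have $G^2\le C_0s$ for an absolute constant $C_0$. So every forest has at most

$$\sum_{j=1}^hs^{h-j}G^{2j}+TG^{2h}\le13h\,(C_0s)^h=O\!\left(N^{2+\log C_0/\log\sigma}\log N\right)$$

nodes. For large $\sigma$ this is $O(N^{2+\varepsilon/2})$.

The initial states are determined by the numbers of present edges that cross the sides of the aligned squares. Carry-save adder trees compute these in size $N^2(\log N)^{O(1)}$ and depth $O(\log N)$ with fan-in two. Fact 2 of Appendix C converts them to unbounded fan-in and depth $O(\log N/\log\log N)$.

Now apply Proposition 8 with $\delta=\varepsilon/2$. By Lemma 6, the output is a labelling. ∎

## 5 Is a Smaller Depth Possible?

*Proof of Theorem 1(c).* The parity of $r$ bits has an AND/OR formula with $O(r^2)$ literals. Draw this formula as a series–parallel system of white corridors on a black background, with AND in series and OR in parallel. For each literal, one pixel of a corridor is white exactly when the literal is true. Join one terminal to the border, and let the other be the given pixel. The drawing fits in an image of side $O(r^2)$, and the coloring reaches the given pixel exactly when the parity is odd.

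A network for coloring therefore computes the parity of $\Omega(\sqrt N)$ bits once its inputs are replaced by constants and literals. Håstad (1986) proved that polynomial-size AND/OR/NOT circuits for the parity of $r$ bits have depth $\Omega(\log r/\log\log r)$. ∎

Reductions of this kind go back to Minsky and Papert (1969).

## 6 Conclusions

For polynomial-size AND/OR/NOT networks, flood filling has depth $\Theta(\log N/\log\log N)$, and $O(N^\varepsilon)$ wires per pixel are enough to attain it. The mechanism is an exchange between scales, as in the growth-cone model. The difference is that the regions adapt to the image. A round multiplies the number of regions inside an old region by $O(\lambda)$, while a new region can hold on the order of $s$ old ones. Planarity makes $\lambda=O(\sqrt s)$, and this gap drives the progress.

Each gate can be implemented by a constant number of ReLUs, so the upper bound also holds for ReLU networks. The lower bound is not claimed for them. We have not shown that the construction can be learned, or that it can be made convolutional. It also remains open whether fan-in two and depth $O(\log N)$ suffice, which would make grid reachability complete for non-uniform $\mathsf{NC}^1$.

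## Appendix A: Dividing Tangles

### A.1 Proof of Lemma 3

The space between the outer and inner panels is a disjoint union of spheres with holes. Fill each hole and shrink it to a point. This gives a graph with $c$ vertices, drawn on some number $n_0$ of spheres. Call the corner between the last and first points of a circle *special*. There are at most $c$ special corners.

Euler's formula gives

$$\sum_f\left(\tfrac12\deg f-\chi(f)\right)=c-2n_0,$$

where $f$ ranges over the faces. The terms are as follows.

- A disc of degree $0$ contributes $-1$, and there are at most $n_0$ of these.
- A disc of degree $1$ contributes $-1/2$. Its corner is special, since there are no caps, so there are at most $c$ of these.
- A disc of degree $2$ contributes $0$.
- Every other face contributes at least $\deg f/6$.

The faces of the last kind therefore have total degree at most $9c$. Call a face *thin* if it is a disc of degree $2$ without a special corner. At most $9c+c+2c=12c$ sides of arcs lie on faces that are not thin.

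Thin faces link the arcs into chains. No chain closes up, since it would then pass a special corner. Each chain is a band carried by a ribbon, and it accounts for two of those $12c$ sides. ∎

### A.2 One Cut

In this subsection the outer panel may have up to four circles. Lemma 3 is unaffected. We use the following theorem of Miller (1986).

> A simple plane triangulation with $n$ vertices and nonnegative vertex weights has a simple cycle of $O(\sqrt n)$ vertices with at most $2/3$ of the total weight strictly on either side.

**Lemma 9.** *Draw a cap-free tangle with outer panel $F$, $d$ outer points, and $m$ inner panels of at most $b$ points each. Put $n=1+m+d/b$. In each case below, $F$ can be cut into two connected parts, along curves that avoid the inner panels, cross each arc $O(1)$ times, and have $O(b\sqrt n)$ crossings in all. Each part has one new circle, and its other circles are circles of $F$.*

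*(a) Suppose that the inner panels have nonnegative weights, each outer point has weight $\eta$, the total is $\Lambda>0$, and every inner panel weighs less than $\Lambda/4$. Then each part can be made to receive weight at most $3\Lambda/4+O(\eta b\sqrt n)$.*

*(b) If $F$ has four circles, each part can be made to have at most three.*

*Proof.* In case (b), give each circle of $F$ weight $1$ and everything else weight $0$, and put $\Lambda=4$. In both cases, fill the circles of $F$ with discs, called *hubs*, to get a sphere.

The circles of the inner panels divide this sphere into inner panels and other pieces, called *chambers*. By the Jordan curve theorem, the adjacency graph of these pieces is a tree. If some inner circle has weight more than $\Lambda/4$ on both sides, cut along a parallel circle just outside its panel. This has at most $b$ crossings and proves the lemma.

Otherwise, direct each edge of the tree towards its heavier side, and take a sink. Every branch at the sink weighs at most $\Lambda/4$. An inner panel has at most three branches and itself weighs less than $\Lambda/4$, so the sink is a chamber. Each of its branches is a disc met by at most $b$ arcs of the chamber.

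Form a plane graph whose vertices are these branch discs and the hubs in the chamber. Its edges are the ribbons of Lemma 3, split lengthwise so that each carries at most $b$ arcs. Only ribbons between outer circles can need splitting, so there are $O(n)$ edges. Subdivide each edge twice to make the graph simple. Then extend it to a triangulation by adding empty ribbons, and up to two empty vertices if necessary.

Each branch disc gets the weight that it contains. In case (a), an outer point in the chamber gives its weight to the subdivision vertex next to it on its ribbon. In case (b), the hubs keep their weights. Let $Z$ be the cycle given by Miller's theorem.

Thicken $Z$ to an annulus made of its discs and ribbons. Let a simple closed curve $\gamma$ follow the boundary of this annulus, crossing a ribbon to change sides whenever needed. In this way $\gamma$ can pass each branch disc of $Z$ on a prescribed side. At a hub of $Z$, let $\gamma$ instead run through the hub along a single arc. Each vertex or edge of $Z$ costs at most $2b$ crossings, and each arc is crossed $O(1)$ times.

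Assign the branch discs of $Z$ one at a time to the side that is currently lighter. After receiving a disc, that side weighs at most $(\Lambda+\Lambda/4)/2<2\Lambda/3$. So both sides stay at most $2\Lambda/3$, not counting the hubs and subdivision vertices on $Z$.

Each side of $\gamma$ is a disc. Removing the hubs from it deletes some interior discs and some disjoint half-discs along $\gamma$. What remains is connected and has one new circle.

In case (b), each side contains at most $\lfloor 8/3\rfloor=2$ whole hubs, so it has at most three circles. In case (a), an outer point of the chamber lies on the same side as its subdivision vertex, unless that vertex is on $Z$. The exceptions weigh $O(\eta b\sqrt n)$. ∎

### A.3 Proof of Lemma 4

We maintain a factorization $\mathcal T=\mathcal U(\mathcal S_1,\dots,\mathcal S_g)$ in which every arc is part of an arc of $\mathcal T$. Initially $\mathcal S_1=\mathcal T$ and $\mathcal U$ is a collar.

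**Removing caps.** Suppose that points $i$ and $i+1$ on the border of a group are joined by a cap, in the group or in $\mathcal U$. Delete the two points and the cap, and splice together the two arcs on the other side of the border. These arcs are distinct, because there are no closed loops. Both tangles remain drawable, and their composite is unchanged.

We repeat this as long as possible after every cut. No cap can lie on a circle of $\mathcal T$ itself, since it would be a cap of $\mathcal T$. So (iii) always holds.

**Cutting.** The *load* of a group is the weight of its inner panels plus $1/(\lambda b)$ for each of its outer points. Suppose that a group has load $x>1$. For this group, $n\le1+Bx\le2Bx$.

Apply Lemma 9(a) with $\eta=1/(\lambda b)$. Shrink the two parts slightly and make them groups, adding the space around them to $\mathcal U$. At most one part has four circles. If there is one, apply Lemma 9(b) to it. We call all of this one *step*.

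The new points and the error term in Lemma 9(a) have load $O(\sqrt{Bx}/\lambda)=O(\sqrt x/K)$. So, for a large absolute $K$, a step produces at most three groups, with loads $x_i$ satisfying

$$x_i\le\tfrac45x,\qquad\sum_ix_i\le x+\frac{\sqrt x}{200}.$$

Let $\varphi(x)=\max(0,\,x-\sqrt x/2)$. Since $\varphi(x)/x$ is nondecreasing,

$$\sum_i\varphi(x_i)\le\left(x+\frac{\sqrt x}{200}\right)\left(1-\frac1{2\sqrt{4x/5}}\right)\le\varphi(x)-\frac1{20}.$$

Thus, after at most $20\Lambda$ steps, every load is at most $1$. This proves (ii). Each step adds at most two groups, which proves (i). Each step multiplies by $O(1)$ the number of pieces of an arc of $\mathcal T$, which proves (iv). ∎

## Appendix B: The Rule Is Piecewise Affine

We prove Lemma 7. Take $D=100\lambda B$.

The state of a node has two parts. Its *shape* lists its role, its level $\ell$, the number $\lambda^\ell$, the kinds of its items, the sizes of all circles, and the bands of its tangle. By Lemmas 3 and 5, this is a bounded number of integers. The second part lists the profiles of its items.

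Profiles vanish beyond index $h+T$, and $p_k\le1/a_k$. Let $Q$ be the least common denominator of $a_1,\dots,a_{h+T+1}$. It has $(\log N)^{O(1)}$ bits, and each $Q\omega(y)$ is an integer linear form in the profile of $y$. The state of a node contains everything needed for its split, so its parent can recompute that split.

We claim that the new shapes and all discrete decisions are first-order definable in $(\mathbb Z,+,<)$, from the old shapes, $Q$ and the integers $Q\omega(y)$. The formula does not depend on $N$.

Quantifying over tangles with boundedly many circles and bands means quantifying over boundedly many integers. The statement that two given points are matched is a Boolean combination of linear conditions. So being a perfect matching and being cap-free are definable.

A matching given by bands is drawable exactly when the matching with one arc per band is drawable. One direction deletes arcs, and the other thickens them. Drawability therefore depends only on the order of the ends of the bands, which has finitely many possibilities.

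Now consider the three steps.

- *Split.* The bounds in Lemma 4(ii) are linear. Since $\Lambda\le101\lambda$, Lemma 4(iv) supplies a constant $L$ for which we may express $\mathcal T=\mathcal U(\mathcal S_1,\dots,\mathcal S_g)$ as follows: from every point of $\mathcal T$, following at most $L$ arcs leads to its partner. By Lemma 3, the factors have boundedly many bands. We choose the least $g$, and then the lexicographically least description.
- *Merge.* We cut the circles at the multiples of $\lambda^{j-1}$ and at the midpoints of bricks. There are boundedly many cuts. Each new arc is an arc of a group or of a top, with its ends renumbered by linear expressions. We again choose the least description by bands.
- *Prune.* Only boundedly many points are involved, so this is a finite table.

The test $W(\rho)\le1$ is also linear. This proves the claim.

By Presburger quantifier elimination, a function definable in $(\mathbb Z,+,<)$ is affine on each of finitely many sets, and these sets are Boolean combinations of linear inequalities and congruences (see Cluckers, 2003). Refine the sets so that the discrete decisions are constant on each. Once these decisions are fixed, the new profiles are affine in the old ones by (2). ∎

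## Appendix C: Simulating a Local Process

We prove Proposition 8, using three standard facts.

**Fact 1.** A fixed rational affine form in $(\log N)^{O(1)}$ integers, with coefficients and inputs of $(\log N)^{O(1)}$ bits, can be evaluated whenever its value is an integer, in size $(\log N)^{O(1)}$ and depth $O(\log\log N)$ with fan-in two. The same holds for our tests. This uses iterated addition and multiplication by a stored reciprocal.

**Fact 2.** A network of fan-in two, size $S$ and depth $\Delta$ is equivalent to one of unbounded fan-in, size $SN^{o(1)}$ and depth $O(1+\Delta/\log\log N)$. To see this, cut it into slabs of $\frac12\log_2\log N$ layers. Each gate depends on at most $\sqrt{\log N}$ inputs of its slab and can be written in disjunctive normal form (cf. Chandra et al., 1984).

**Fact 3.** For every $\delta>0$, a list of $m=N^{O(1)}$ records of $(\log N)^{O(1)}$ bits can be sorted in size $O(mN^\delta)$ and depth $O(\log N)$ with fan-in two. Indeed, Columnsort (Leighton, 1985) sorts $m$ records by a constant number of rounds of sorting disjoint sets of $O(m^{2/3})$ records. After a constant number of recursions, the sets are small enough to sort by comparing all pairs and counting.

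The same bounds hold for a *join*, in which $m$ keys are looked up in a table of $m$ records. Sort the keys and records together, copy each record to the keys that follow it by a parallel prefix computation, and sort back.

### C.1 Tables for $k$ Rounds

For $x\in F_t$ and a string $u$ of ports, let $x\cdot u$ be the node reached by following these ports. The *view* of depth $r$ at $x$ lists the states of the nodes $x\cdot u$ with $|u|\le r$, using a zero state for absent nodes. For $a\in[D]^k$, let $xa\in F_{t+k}$ be the corresponding $k$-th generation offspring. We call $x$ and all such nodes the *heirs* of $x$.

The *$k$-table* of $x$ has two parts.

1. For each $a\in[D]^k$ and each $v$ with $|v|\le k$, it says whether $(xa)\cdot v$ exists. If so, it gives its state and the pair $(u,a')$ such that $(xa)\cdot v=(x\cdot u)a'$. Such a pair exists, with $|u|=|v|$, by the definition of a local process.
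2. It lists the marks of $F_t$ that are retired by an heir of $x$ within $k$ rounds, or that lie in some $xa$ after $k$ rounds, together with their fates. By induction on the rounds, these marks start in nodes $x\cdot u$ with $|u|\le k$.

Every mark of $F_t$ is listed in exactly one $k$-table.

We construct networks $A_k$, for $k$ a power of two, that compute the $k$-table from the view of depth $2k$. The network $A_1$ applies the rule at $x$ and at its children. The network $A_{2k}$ receives a view of depth $4k$ and proceeds as follows.

1. It runs $A_k$ in parallel at all $x\cdot u$ with $|u|\le2k$.
2. It assembles the view of depth $3k$ at each $xa$, together with the pairs $(u,a')$. A node in this view is found by at most three successive lookups, in tables of nodes at depths $0$, $k$ and $2k$ below $x$.
3. It runs $A_k$ in parallel at all $(xa)\cdot v$ with $|v|\le k$.
4. It assembles the views of depth $2k$ at the nodes $xaa'$ by two lookups in the new tables. One more lookup expresses their nodes in terms of $F_t$.
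5. It follows the marks. Those retired by heirs of $x$ in the first $k$ rounds are in the first table of $x$. Any other mark to be listed lies, after $k$ rounds, in a node $(xa)\cdot v=(x\cdot u)a'$ with $|v|\le k$. Its fate is found by matching an entry of the first table of $x\cdot u$ with an entry of the second table of $xa$.

Each lookup or match selects among $D^{O(k)}$ possibilities. This takes depth $O(k)$ with fan-in two and depth $O(1)$ with unbounded fan-in. The sizes $S$ and depths $\Delta$ therefore satisfy

$$S(2k)\le D^{O(k)}\left(S(k)+(\log N)^{O(1)}\right),$$

$$\Delta(2k)\le2\Delta(k)+\begin{cases}O(k)&\text{with fan-in two,}\\O(1)&\text{with unbounded fan-in.}\end{cases}$$

With fan-in two, Fact 1 gives $\Delta(1)=O(\log\log N)$. So for $k=O(\log N)$, the network $A_k$ has size $D^{O(k)}(\log N)^{O(1)}$ and depth $O(k\log\log N)$.

### C.2 Many Rounds in Constant Depth

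With unbounded fan-in we start the recursion higher. Computing a $k$-table round by round takes $D^{O(k)}$ applications of the rule. Choose a power of two $k_0=\Theta(\log\log N)$ so small that these applications make at most $\sqrt{\log N}$ tests in total.

Try all $2^{\sqrt{\log N}}$ lists of outcomes in parallel. A list fixes every port and every movement of a mark. It also makes every intermediate integer a fixed affine form in the integers of the input view. The coefficients still have $(\log N)^{O(1)}$ bits, since only $k_0$ affine maps are composed.

By Facts 1 and 2, all the tests and outputs for one list can be evaluated in constant depth and size $N^{o(1)}$. We accept the list if every test has its assumed outcome. The true list is accepted. Any other list is rejected, because its earliest wrong outcome concerns a test evaluated on the true integers. One more AND layer and one OR layer select the output of the accepted list.

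Thus $A_{k_0}$ has constant depth and size $N^{o(1)}$. For $k_0\le k=O(\log N)$, the recursion gives size $D^{O(k)}N^{o(1)}$ and depth $O(k/\log\log N)$.

### C.3 The Whole Process

Choose a power of two $k=\Theta(\log N)$ so small that all the factors $D^{O(k)}$ above are at most $N^{\delta/4}$. The process then consists of a constant number of epochs of $k$ rounds.

Identify a node by the node of $F_0$ from which it arose, followed by its offspring indices. This takes $O(\log N)$ bits. At the start of an epoch we hold a list of the at most $m$ nodes, each with its view of depth $2k$ and the identifiers of the nodes in that view. For $F_0$ this list is obtained by fixed wiring.

Apply $A_k$ to every entry. This gives the nodes present $k$ rounds later, with their views of depth $k$ and the corresponding identifiers. Sort to discard the absent nodes. Then extend the views to depth $2k$ by one join, which looks up the views of the nodes at depth $k$.

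Each epoch also produces a table of the fates of its marks. After the last epoch, one join per epoch follows every mark of $F_0$ to its final name.

In total we use a constant number of sorts, joins and parallel layers of copies of $A_k$. By Facts 2 and 3, applied with a sufficiently small exponent, the size is $O(mN^\delta)$. The depth is $O(\log N/\log\log N)$ with unbounded fan-in and $O(\log N\log\log N)$ with fan-in two. ∎
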